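# Minimizing Conditional Value-at-Risk above a Floor That Holds at All Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Black–Scholes model with a positive interest rate $r$ and a positive market price of risk, we solve

$$\inf CVaR_\lambda(X_T)\quad\text{subject to}\quad E[X_T]\ge z,\quad x_d\le X_t\le x_u\ \text{ for all } t\in[0,T],$$

when the floor $x_d$ is positive. Li and Xu posed this problem and replaced it by a static one. For a positive floor the two problems differ, and the static optimum breaks the floor. We show that for $x_u<\infty$ and every attainable $z$, the optimal terminal value is unique and still takes at most three values. It is now a lookback payoff, whose barrier solves an inverse first-passage problem. We also measure the gap between the two problems. If $x_u<\infty$ and the static optimum takes a value strictly between the bounds, the gap is asymptotic to $Cr/\log(1/r)$ as $r\to0$, with $C$ explicit. If $x_u=\infty$, the ratio of the two minimal risks converges as $T\to\infty$ to an explicit constant below one that does not depend on $\lambda$.

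**Key Words:** Conditional Value-at-Risk, portfolio insurance, American guarantee, inverse first-passage problem, optimal stopping

**JEL Classification:** G11, G32, C61

**Mathematics Subject Classification (2020):** 91G10, 91G70, 60G40

## 1 Introduction to the Floor Problem

Li and Xu [14], [15] consider the value $X_t$ of a self-financing portfolio with initial capital $x_0$, in a complete market with constant interest rate $r$. They pose what we will call the **Floor Problem**,

$$R(z)=\inf CVaR_\lambda(X_T)\quad\text{subject to}\quad E[X_T]\ge z,\quad x_d\le X_t\le x_u\ \ a.s.,\ \forall t\in[0,T].\tag{1}$$

With $x_r=x_0e^{rT}$ and the risk neutral measure $\tilde P$, they pass to the **Static Problem**,

$$R^0(z)=\inf CVaR_\lambda(X)\quad\text{subject to}\quad E[X]\ge z,\quad \tilde E[X]=x_r,\quad x_d\le X\le x_u\ \ a.s.\tag{2}$$

In their main case the solution of (2) is a Three-Line Configuration. It pays $x_d$, an intermediate level $x$, or $x_u$, according to the position of $d\tilde P/dP$ relative to two thresholds.

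However, $X_T\ge x_d$ implies only $X_t\ge x_de^{-r(T-t)}$. When $r>0$, this is enough if $x_d\le0$, as in the numerical example of [14]. It is not enough for a fund that must always keep a positive fraction of its initial value. We ask what becomes of the three lines when such a floor is enforced, and how much enforcing it costs.

**Assumption 1.1** *The interest rate is $r>0$. The stock follows $dS_t=S_t((r+\sigma\theta)dt+\sigma dW_t)$ with $\sigma,\theta>0$, in the augmented filtration of the Brownian motion $W$. The constants satisfy $0<\lambda<1$, $0<x_d<x_0$ and $x_r<x_u\le\infty$.*

This is narrower than the general complete market of [14], and some restriction is needed. If all randomness ends at time $T/2$, every portfolio allowed in (1) finishes at or above $x_de^{rT/2}$, so the line $x_d$ disappears.

Later work on dynamic CVaR problems and their relatives, such as Gao et al. [10], He, Jin and Zhou [12], De Franco and Tankov [5] and Hu, Pesenti and Shi [13], has to our knowledge not treated (1) with a positive floor. The closest results concern utility maximization under an American guarantee, in El Karoui, Jeanblanc and Lacoste [8] and El Karoui and Meziou [9]. We borrow the idea of a decreasing multiplier built from a family of stopping problems. It goes back to He and Pagès [11] and El Karoui and Jeanblanc-Picqué [7], and takes a general form in Bank and El Karoui [2].

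For CVaR the marginal utility is a step function, and the level of its step is itself an unknown. The multiplier then turns out to be governed by the inverse first-passage problem. That problem was solved by Anulova [1] and Chen et al. [3], and tied to optimal stopping by Ekström and Janson [6]. Our Lemma 2.2 is a version of their results. The new results are the solution of (1) in Theorems 2.5 and 2.8, and the two laws for the cost of the floor in Theorems 2.7 and 2.9.

Write $\rho_t=\exp(-\theta W_t-\theta^2t/2)$, so that $d\tilde P/dP=\rho_T$. The forward value $Y_t=e^{r(T-t)}X_t$ is a continuous local $\tilde P$-martingale, and the floor reads

$$Y_t\ge g(T-t),\qquad g(s)=x_de^{rs}.$$

We call a portfolio, or its terminal value, **admissible** if it obeys the pathwise bounds in (1). Then $Y$ is a $\tilde P$-supermartingale, and a martingale if $x_u<\infty$. Conversely, a bounded $X\le x_u$ with $\tilde E[X]=x_r$ and $\tilde E[X|\mathcal F_t]\ge g(T-t)$ for all $t$ is admissible, by completeness.

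By Rockafellar and Uryasev [17],

$$-CVaR_\lambda(X)=\max_{x\in\mathbb R}\Big(x-\frac1\lambda E[(x-X)^+]\Big),\tag{3}$$

and the maximizers are the $\lambda$-quantiles of $X$. As in [14], we proceed in two steps. **Step 1** fixes $x$ and minimizes expected shortfall, here with a multiplier on the return. **Step 2** chooses $x$. Dropping the return constraint from (1) gives the **One-Constraint Problem**.

Section 2 contains the statements, Section 3 the proofs, and Section 4 some open questions.

## 2 Solution to the Floor Problem

**Definition 2.1** *For finite $0\le b<a$ and finite $x\in(x_d,x_u]$, the **profile** with thresholds $a,b$ and level $x$ is*

$$I(w)=x_d+(x-x_d)\mathbb I_{\{w<a\}}+(x_u-x)\mathbb I_{\{w<b\}},\qquad w\in[0,\infty].$$

*If $b=0$, we omit the last term and require $x>x_r$. If $x_u=\infty$, we require $b=0$. Thus $I(0)>x_r>g(T)$.*

*A **barrier** for $I$ is a lower semicontinuous function $c:(0,T]\to(0,\infty]$ such that $m_s=\inf_{0<u\le s}c(u)\rho_u$ satisfies*

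$$\tilde E[I(m_s)]=g(s),\qquad 0<s\le T.\tag{4}$$

Equation (4) is an inverse first-passage problem. Let $\Lambda$ be independent of $W$, equal to $a$ with probability $(x-x_d)/(I(0)-x_d)$ and to $b$ otherwise. Then $\log(\Lambda/\rho_u)$ is a Brownian motion with drift. Equation (4) asks that it exceed $\log c$ by time $s$ with $\tilde P$-probability $x_d(e^{rs}-1)/(I(0)-x_d)$.

**Lemma 2.2** *Every profile has exactly one barrier.*

**Definition 2.3** *Given a profile and its barrier, put*

$$Z=\rho_T\cdot\min\Big\{1,\ \inf_{0\le t<T}\frac{c(T-t)}{\rho_t}\Big\},\qquad A=\{Z\ge a\},\quad B=\{b\le Z<a\},\quad D=\{Z<b\}.$$

*The **Lookback Configuration** is $X(a,b,x)=I(Z)=x_d\mathbb I_A+x\mathbb I_B+x_u\mathbb I_D$.*

Its parameters will be found from the system

$$x_dP(A)+xP(B)+x_uP(D)=z,\qquad(\textit{return constraint})\tag{5}$$

$$x_d\tilde P(A)+x\tilde P(B)+x_u\tilde P(D)=x_r,\qquad(\textit{capital constraint})\tag{6}$$

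$$\mathcal E(a,b,x):=P(A)+\frac{E[Z\mathbb I_B]-bP(B)}{a-b}=\lambda.\qquad(\textit{Euler condition})\tag{7}$$

Replacing $Z$ by $\rho_T$ gives back the system of Li and Xu. The floor therefore enters only through the barrier.

**Proposition 2.4 (Solution to Step 1)** *Let $\mu\ge0$, and let $I$ be a profile with thresholds $\mu+1/\lambda$ and $\mu$ and with level $x$. Define*

$$V(w)=\sup_{\tau\le T}\tilde E\big[g(T-\tau)\mathbb I_{\{\tau<T\}}+I(w\rho_T)\mathbb I_{\{\tau=T\}}\big],$$

*where $\tau$ ranges over stopping times. There is exactly one $y>0$ with $V(y)=x_r$. Among admissible $X$, the functional $\mu E[X]-\frac1\lambda E[(x-X)^+]$ has the unique maximizer*

$$X(a,b,x),\qquad a=\frac{\mu+1/\lambda}{y},\quad b=\frac{\mu}{y}.$$

*With the convention $0\cdot\infty=0$, the maximum is*

$$\mu x_u-\int_0^\infty(V(w)-x_r)^+\,dw.\tag{8}$$

*Every Lookback Configuration satisfying (6) arises in this way, with $y=1/(\lambda(a-b))$ and $\mu=by$.*

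### 2.1 Case: $x_u<\infty$

**Theorem 2.5 (Solution to Step 2)** *Suppose $x_u<\infty$.*

1. *Exactly one configuration $\bar X=X(\bar a,0,x_u)$ satisfies (6), and it is the unique admissible maximizer of $E[X]$. Put $\bar z=E[\bar X]$. The Floor Problem is feasible if and only if $z\le\bar z$, and it then has a unique optimal terminal value. For $z=\bar z$ this is $\bar X$.*

2. *If $\mathcal E(\bar a,0,x_u)\le\lambda$, the One-Constraint Problem is solved by $X^*=\bar X$. Otherwise (6)–(7) with $b=0$ have exactly one solution $(a^*,x^*)$ with $x_r<x^*<x_u$, and the problem is solved by $X^*=X(a^*,0,x^*)$. Put $z^*=E[X^*]$. For $z\le z^*$, $X^*$ also solves the Floor Problem.*

3. *For $z^*<z<\bar z$, the system (5)–(7) has exactly one solution with $0<b^{**}<a^{**}$ and $x_d<x^{**}<x_u$. The Floor Problem is solved by $X(a^{**},b^{**},x^{**})$, which takes each of its three values with positive probability.*

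*In parts 2 and 3 the minimal risk is $\frac1\lambda(x-x_d)P(A)-x$, evaluated at the optimal parameters.*

The static and dynamic optima both pay $x_d$ with positive probability, but they arrive there differently.

**Corollary 2.6** *Suppose $x_u<\infty$ and $z\le\bar z$.*

1. *Almost surely on the event that it ends at $x_d$, the optimal portfolio of the Static Problem is strictly below $x_d$ at all times $t<T$ close to $T$. Moreover, $R(z)>R^0(z)$.*
2. *Almost surely on the event that it ends at $x_d$, the optimal portfolio of the Floor Problem equals $x_d$ along a sequence of earlier times increasing to $T$. Its terminal value is not a function of $S_T$.*

An obvious way to respect the floor is to raise the terminal guarantee to $x_de^{rT}$. This has a cost of order $r$. The Lookback Configuration does better by a logarithmic factor.

**Theorem 2.7 (Cost of the Floor for Small Interest Rates)** *Fix $T,\theta,\lambda,x_d,x_r,z$ and $x_u<\infty$, so that the Static Problem does not depend on $r$. Suppose its optimum takes a value $x\in(x_d,x_u)$, and let $a>b\ge0$ be its thresholds. Then, as $r\downarrow0$,*

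$$R(z)-R^0(z)\ \sim\ \frac{x_d\,\tilde E\big[h(\log^+(\rho_T/a))\big]}{2\lambda\theta^2(a-b)}\cdot\frac{r}{\log(1/r)},\qquad h(d)=d^2-2d+2-2e^{-d}.$$

*In contrast, every admissible $X'$ with $E[X']\ge z$ that is a nondecreasing function of $S_T$ satisfies*

$$CVaR_\lambda(X')-R^0(z)\ge\frac{x_dT\,E[(\rho_T-a)^+]}{\lambda(a-b)}\,r.$$

### 2.2 Case: $x_u=\infty$

**Theorem 2.8 (Solution without Upper Bound)** *Suppose $x_u=\infty$. Equations (6)–(7) with $b=0$ have exactly one solution $(a^*,x^*)$ with $x^*>x_r$, and $X^*=X(a^*,0,x^*)$ is the unique solution of the One-Constraint Problem. For every $z$ we have $R(z)=CVaR_\lambda(X^*)$. The infimum is attained if and only if $z\le E[X^*]$.*

The static value is also independent of $z$, so we write $R$ and $R^0$. Both are negative. Over a long horizon a terminal guarantee of $x_d$ costs almost nothing, but a permanent floor takes away a fixed fraction of the attainable tail mean.

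**Theorem 2.9 (Cost of the Floor for Long Horizons)** *Suppose $x_u=\infty$, and fix $r,\theta,\lambda,x_d,x_0$. Put $\gamma=2r/\theta^2$, and let $q\in(0,1)$ be the unique root of*

$$\frac{\gamma+q}{1+\gamma}\,q^{-1/(1+\gamma)}=\frac{x_0}{x_d}.$$

*Then*

$$\lim_{T\to\infty}\frac{R}{R^0}=\frac{\gamma}{\gamma+q}\,e^{q/(1+\gamma)}<1.$$

**Example 2.10** *Take $r=5\%$, $\theta=1.5$ and $x_0=10$ as in [14], with $x_d=8$ and $x_u=\infty$. Then $q\approx0.101$ and the limit is about $0.34$. At any confidence level, the static formula eventually overstates the best attainable tail mean by a factor of about three.*

## 3 Proofs

Fix a profile $I$ and a barrier $c$ for it. A *jump* means a point $l>0$ at which $I$ is discontinuous. We will repeatedly use the fact that the product of a lognormal variable and an independent variable has no atoms in $(0,\infty)$. For $w>0$ put

$$H_t=\inf_{t\le u<T}c(T-u)\frac{\rho_T}{\rho_u},\qquad Z(w)=\min\{w\rho_T,H_0\},\qquad \tau_w=\inf\{t<T:w\rho_t>c(T-t)\}\wedge T.$$

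Thus $Z=Z(1)$, and the definitions give

$$\{\tau_w=T\}=\{w\rho_T\le H_0\},\qquad H_0=H_{\tau_w}<w\rho_T\ \text{ on }\{\tau_w<T\}.\tag{9}$$

Under either measure, $(\rho_T/\rho_{T-u})_{0\le u\le T-t}$ is independent of $\mathcal F_t$ and has the law of $(\rho_u)_{0\le u\le T-t}$. In particular $(\rho_T,H_0)$ has the law of $(\rho_T,m_T)$. By the strong Markov property and (4), every stopping time $\tau$ satisfies

$$\tilde E[I(H_\tau)\,|\,\mathcal F_\tau]=g(T-\tau)\quad\text{on }\{\tau<T\}.\tag{10}$$

**Lemma 3.1** *Put $V(s,w)=\tilde E[I(\min\{w\rho_s,m_s\})]$ for $0<s\le T$.*

1. *$V(s,w)=\sup_{\tau\le s}\tilde E[g(s-\tau)\mathbb I_{\{\tau<s\}}+I(w\rho_s)\mathbb I_{\{\tau=s\}}]$. For $s=T$ the supremum is attained at $\tau_w$.*
2. *If $l$ is a jump and $0<w<w'<c(s)$, then $\tilde P(m_s\ge l,\ l/w'<\rho_s<l/w)>0$.*
3. *$V(s,\cdot)$ is continuous, with limits $I(0)$ at zero and $g(s)$ at infinity. It is strictly decreasing on $(0,c(s))$ and equals $g(s)$ on $[c(s),\infty)$.*

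**Proof of Lemma 3.1.** For part 1 it suffices to take $s=T$. The variable $I(Z(w))$ dominates $I(w\rho_T)$, and it dominates $I(H_\tau)$ on $\{\tau<T\}$. By (10), no stopping time earns more than $\tilde E[I(Z(w))]=V(T,w)$. By (9), $\tau_w$ earns exactly this amount.

For part 2, note first that $\inf c>0$. Indeed, $\tilde E[I(c(u)\rho_u)]\le g(T)<I(0)$, whereas $\tilde E[I(k\rho_u)]\to I(0)$ as $k\downarrow0$, uniformly in $u\le T$.

Since $g(0+)=x_d$, equation (4) gives $\tilde P(m_\epsilon\ge l)>0$ for some $\epsilon<s$. Replacing $\rho_u$ by $e^{ku}\rho_u$ with $k>0$ preserves this event and changes the law of the path to an equivalent one. Taking $k$ large, we obtain

$$\tilde P\big(m_\epsilon\ge l,\ \rho_\epsilon>l/\inf c\big)>0.$$

The function $l/c$ is upper semicontinuous, and $l/c(s)<l/w'$. So from any such value of $\rho_\epsilon$ there is a continuous path on $[\epsilon,s]$ that stays strictly above $l/c$ and ends in $(l/w',l/w)$. These paths form an open set. It has positive conditional probability, because Brownian motion has full support.

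In part 3, continuity and the limits follow from dominated convergence. If $w\ge c(s)$, then $w\rho_s\ge m_s$, so $V(s,w)=g(s)$. On the event in part 2 we have $\min\{w\rho_s,m_s\}<l\le\min\{w'\rho_s,m_s\}$, which gives strict monotonicity. ◇

The next lemma follows Anulova's compactness method [1].

**Lemma 3.2** *Let $I$ be a profile. Suppose functions $c_n:(0,T]\to(0,\infty]$, with associated infima $m^n_s$, satisfy $\tilde E[I(m^n_s)]\to g(s)$ for every $s$. Then $I$ has a barrier $c$ such that, along a subsequence, $a\wedge m^n_T\to a\wedge m_T$ in probability.*

**Proof of Lemma 3.2.** We use the compactness of $\Gamma$-convergence [4, Chapters 7 and 8]. There are a subsequence and a lower semicontinuous $c:(0,T]\to[0,\infty]$ such that

$$\limsup_n\inf_G c_n\omega\le\inf_Gc\,\omega,\qquad \liminf_n\inf_Kc_n\omega\ge\inf_Kc\,\omega$$

for every positive continuous $\omega$, every relatively open $G$ and every compact $K$.

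The first inequality gives $\limsup m^n_{s'}\le m_s$ whenever $s<s'$ or $s=s'=T$. Since $I$ is nonincreasing and right-continuous, Fatou's lemma yields $\tilde E[I(m_s)]\le g(s')$. Hence $\tilde E[I(m_s)]\le g(s)$ for all $s$. In particular $c>0$, because $g(T)<I(0)$.

For the reverse inequality, write $m_{\epsilon,s}$ and $m^n_{\epsilon,s}$ for the infima over $[\epsilon,s]$. We have

$$I(m^n_s)\le\big(I(m^n_\epsilon)-x_d\big)+I(m^n_{\epsilon,s}),\qquad \liminf_n m^n_{\epsilon,s}\ge m_{\epsilon,s}.$$

The variable $m_{\epsilon,s}$ is $\rho_\epsilon$ times an independent variable, so it is almost surely not a jump. Therefore $g(s)\le g(\epsilon)-x_d+\tilde E[I(m_s)]$. Letting $\epsilon\downarrow0$ proves (4).

Finally, $\limsup_n\tilde P(m^n_\epsilon<a)\le(g(\epsilon)-x_d)/(x-x_d)$, which is small for small $\epsilon$. Outside this event, $a\wedge m^n_T=a\wedge m^n_{\epsilon,T}$. The bounds $\liminf m^n_{\epsilon,T}\ge m_T$ and $\limsup m^n_T\le m_T$ now give convergence in probability. ◇

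**Proof of Lemma 2.2.** Set $c_n=\infty$ off the grid $\{jT/n\}$, and choose its grid values successively so that (4) holds on the grid. This is possible because, as the $j$-th value runs from $0$ to $\infty$, the left side of (4) moves continuously from $I(0)$ to $g((j-1)T/n)$. Lemma 3.2 then produces a barrier.

For uniqueness, part 1 of Lemma 3.1 shows that $V$ does not depend on which barrier is used. Part 3 gives $c(s)=\inf\{w:V(s,w)=g(s)\}$. ◇

**Proof of Proposition 2.4.** By Lemma 3.1, $V=V(T,\cdot)$, and $y$ exists and is unique. Put $X=I(Z(y))$ and $Y_t=\tilde E[X|\mathcal F_t]$. Dividing both thresholds by $y$ divides the barrier by $y$. This shows that $X=X(a,b,x)$, and it also proves the last assertion of the proposition.

*Admissibility.* We have $Y_0=V(y)=x_r$. Since $X\ge I(H_t)$, equation (10) gives $Y_t\ge g(T-t)$. Moreover, (9) and (10) give, for $w\le y$,

$$Y_{\tau_w}=g(T-\tau_w)\quad\text{on }\{\tau_w<T\}.\tag{11}$$

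*Optimality.* Put $f(v)=\mu v-(x-v)^+/\lambda$. For $\zeta>0$, the point $I(\zeta)$ maximizes $f(v)-\zeta v$ over $v\in[x_d,x_u]$, and it is the only maximizer unless $\zeta$ is a jump. By (9),

$$Z(y)=\rho_T\int_0^y\mathbb I_{\{\tau_w=T\}}\,dw.$$

Let $X'$ be admissible, with forward value $Y'$. Using $\tilde E[Y'_{\tau_w}]\le x_r=\tilde E[Y_{\tau_w}]$ and (11), we get

$$\begin{aligned}E[f(X')-f(X)]&\le E[Z(y)(X'-X)]=\int_0^y\tilde E\big[(X'-X)\mathbb I_{\{\tau_w=T\}}\big]dw\\&\le-\int_0^y\tilde E\big[(Y'_{\tau_w}-g(T-\tau_w))\mathbb I_{\{\tau_w<T\}}\big]dw\le0.\end{aligned}\tag{12}$$

*Uniqueness.* Suppose equality holds throughout (12). Then $X'=X$ wherever $Z(y)$ is not a jump. Also, almost surely, for almost every $w\le y$ with $\tau_w<T$, both $Y'_{\tau_w}$ and $Y_{\tau_w}$ equal $g(T-\tau_w)$.

Let $l$ be a jump. Almost surely, neither $y\rho_T$ nor any of the variables $\inf_{u\le t}c(T-u)\rho_T/\rho_u$, with $t<T$ rational, equals $l$. So on $\{Z(y)=l\}$ we have $H_0=l<y\rho_T$, and this infimum is approached only as $u\uparrow T$. Hence $\tau_w<T$ for $l/\rho_T<w<y$, and $\tau_w\uparrow T$ as $w\downarrow l/\rho_T$. Continuity of the paths gives $X'=X=g(0)=x_d$ on this event.

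*Value.* Directly from the definition of $I$,

$$f(I(\zeta))=\mu x_u+\int_0^\zeta\big(I(\zeta)-I(\zeta')\big)d\zeta'.$$

Put $\zeta=Z(y)$ and $\zeta'=w\rho_T$. Then (11) and the optimality of $\tau_w$ give

$$E[f(X)]=\mu x_u+\int_0^y\tilde E\big[(X-I(w\rho_T))\mathbb I_{\{\tau_w=T\}}\big]dw=\mu x_u+\int_0^y(x_r-V(w))\,dw.$$

This is (8). ◇

The Static Problem corresponds to $g\equiv x_d$. In that case take $c\equiv\infty$, so that $Z=\rho_T$, $\tau_w=T$, and $V$ becomes $V^0(w)=\tilde E[I(w\rho_T)]$. The proof just given, and the proofs of Theorems 2.5 and 2.8 below, apply to this case as well. They return the solution of [14] together with its uniqueness. We mark static quantities with a superscript $0$.

**Proof of Theorem 2.5.** Define

$$L(x,X,\mu)=x-\frac1\lambda E[(x-X)^+]+\mu(E[X]-z),\qquad\Psi(x,\mu)=\sup_{X\text{ admissible}}L(x,X,\mu).$$

The function $L$ is jointly concave in $(x,X)$, so $\Psi$ is concave in $x$. Proposition 2.4 with $\mu=0$ and $x=x_u$ gives the assertions about $\bar X$, and hence the criterion for feasibility.

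*The Euler condition.* Let $\mu,x,y,X$ be as in Proposition 2.4, and put

$$\phi=\big(\min\{Z(y),\mu+1/\lambda\}-\mu\big)^+\in[0,1/\lambda].$$

Then $E[\phi]=\mathcal E(a,b,x)/\lambda$. For every real $x'$ and admissible $X'$,

$$\frac1\lambda(x'-X')^+\ge\phi\,(x'-X'),\qquad(\phi+\mu)(X'-X)\le Z(y)(X'-X).$$

The first inequality is an equality at $(x,X)$. The second holds because $X=x_d$ where $Z(y)>\phi+\mu$, and $X=x_u$ where $Z(y)<\phi+\mu$. Together with (12), they give

$$L(x',X',\mu)\le L(x,X,\mu)+(x'-x)(1-E[\phi]).\tag{13}$$

So $1-E[\phi]$ is a supergradient of $\Psi(\cdot,\mu)$ at $x$.

This supergradient is continuous in $x$. To see this, let $x_n\to x$ with $\mu$ fixed. The profiles converge uniformly, and so do the functions $V$. The roots $y_n$ therefore converge to $y$, by part 3 of Lemma 3.1. Lemma 3.2 and the uniqueness of the barrier show that $m^n_T\wedge(\mu+1/\lambda)$ converges in probability to $m_T\wedge(\mu+1/\lambda)$. Since $Z(y)$ has the law of $\min\{y\rho_T,m_T\}$, continuity of $E[\phi]$ follows. Consequently

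$$\partial_x\Psi(x,\mu)=1-\mathcal E(a,b,x)/\lambda,\tag{14}$$

where the derivative is taken from the left at $x_u$.

*Maximizers of $L$.* Fix $\mu\ge0$ and let $(x,X)$ maximize $L(\cdot,\cdot,\mu)$. By (3), $x\in[x_d,x_u]$.

If $\mu=0$, then $x>x_r$. Indeed, with $G=\{\rho_T>1/\lambda\}$ and small $\epsilon>0$, the payoff $x_r+\epsilon(\tilde P(G)-\mathbb I_G)$ lies in $[g(T),x_u]$ and is admissible. It shows that

$$x\ge L(x,X,0)\ge x_r+\epsilon\big(\tilde P(G)-P(G)/\lambda\big)>x_r.$$

If $\mu>0$ and $x\in\{x_d,x_u\}$, then $L$ is an increasing affine function of $E[X]$, so $X=\bar X$. In all other cases Proposition 2.4 applies. Thus $X$ always satisfies $\tilde E[X]=x_r$ and takes its values in $\{x_d,x,x_u\}$.

Let $(x',X')$ be a second maximizer. Convex combinations are also maximizers, so almost surely

$$tX+(1-t)X'\in\{x_d,\ tx+(1-t)x',\ x_u\}\quad\text{for all rational }t\in[0,1].$$

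This forces $(X,X')\in\{(x_d,x_d),(x,x'),(x_u,x_u)\}$. Then $X-X'$ has constant sign and zero $\tilde P$-mean, so $X=X'$.

*Existence and necessity.* The admissible terminal values form a bounded, closed, convex subset of $L^2(P)$, on which $CVaR_\lambda$ is convex and continuous. An optimum therefore exists whenever $z\le\bar z$.

For $z<\bar z$, the payoff $\bar X$ is strictly feasible. So there is a multiplier $\mu\ge0$ such that every optimal pair $(x,X)$ maximizes $L(\cdot,\cdot,\mu)$ and satisfies $\mu(E[X]-z)=0$. In particular, $X$ is unique.

In the One-Constraint Problem we have $\mu=0$. By (14), either $x<x_u$ and (7) holds, or $X=\bar X$ and $\mathcal E(\bar a,0,x_u)\le\lambda$.

If $z^*<z<\bar z$, then $\mu>0$, since otherwise the optimum would be the infeasible $X^*$. Thus $E[X]=z$ and $X\ne\bar X$. Hence $x_d<x<x_u$, and (5)–(7) hold.

*Sufficiency.* By (13), every solution of the equations in parts 2 and 3 gives an optimal pair. So does $(x_u,\bar X)$ in the One-Constraint Problem when $\mathcal E(\bar a,0,x_u)\le\lambda$. The formula for the minimal risk follows from (3).

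*Uniqueness of the parameters.* For a configuration satisfying (6), its own barrier has $c(T)>1$, because $x_r>g(T)$. Part 2 of Lemma 3.1, with $w$ and $w'$ near $1$, then shows that $P(A)>0$, $P(B)>0$, and

$$a=\operatorname*{ess\,inf}_A\rho_T.$$

If $b>0$ and $x<x_u$, it also gives $b=\operatorname*{ess\,inf}_{A\cup B}\rho_T$, and $P(D)\ge P(\rho_T<b)>0$. So the unique optimal payoff determines its parameters. ◇

**Proof of Corollary 2.6.** The static optimum equals $x_d$ exactly on a set $\{\rho_T\ge a\}$. On $\{\rho_T>a\}$, the Gaussian tail bound gives $\tilde P(\rho_T<a|\mathcal F_t)=o(T-t)$ as $t\uparrow T$. Its forward value is therefore $x_d+o(T-t)$, which is eventually below $g(T-t)$. The static optimum is unique and not admissible, while $R(z)$ is attained. Hence $R(z)>R^0(z)$.

For part 2, observe that $\liminf_{u\downarrow0}c(u)\le a$. Otherwise $\tilde P(m_s<a)=o(s)$, contrary to (4). Hence $Z\le a$ and $A=\{Z=a\}$. On this event, the uniqueness argument in Proposition 2.4 exhibits the required contact times.

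Finally, $c(T-t)<\infty$ for some $t\in(0,T)$, and $\rho_t$ has unbounded conditional support given $\rho_T$. Thus $P(A|\rho_T)<1$ almost surely. Since $P(A)>0$, the event $A$ is not determined by $\rho_T$, or equivalently by $S_T$. ◇

**Proof of Theorem 2.7.** Let $r=r_n\downarrow0$, and use a subscript $n$ for the corresponding quantities. Put $y=1/(\lambda(a-b))$ and $\mu=by$. The hypothesis implies $z<\bar z^0$.

*Reduction to Step 1.* Let $X$ satisfy the capital constraint and the bounds in (2), and put $\delta=(g(T)-x_d)/(x_r-x_d)$. Then $(1-\delta)X+\delta x_r\ge g(T)$, so this payoff is admissible. Hence $\bar z_n\to\bar z^0$, and $\Psi_n\to\Psi^0$ locally uniformly.

The optimal level $x_n$ and multiplier $\mu_n$ form a saddle point:

$$\Psi_n(x',\mu_n)\le-R_n(z)\le\Psi_n(x_n,\mu')\qquad\text{for all }x'\text{ and }\mu'\ge0.$$

Taking $x'=x_d$ gives $x_d+\mu_n(\bar z_n-z)\le x_u$, so $\mu_n$ is bounded. Every limit point $(\hat x,\hat\mu)$ is a saddle point of $\Psi^0$. The static optimal pair then maximizes $L(\cdot,\cdot,\hat\mu)$, and the ratio of its thresholds forces $\hat\mu=\mu$. All maximizers of $L(\cdot,\cdot,\mu)$ share one payoff, whose intermediate value forces $\hat x=x$. Thus $(x_n,\mu_n)\to(x,\mu)$.

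With $\Delta_n=\Psi^0-\Psi_n$, the saddle inequalities for the two problems give

$$\Delta_n(x_n,\mu)\le R_n(z)-R^0(z)\le\Delta_n(x,\mu_n).$$

It therefore suffices to evaluate $\Delta_n$ along an arbitrary sequence $(x'_n,\mu'_n)\to(x,\mu)$. Let $I_n$ be the corresponding profiles. By (8),

$$\Delta_n=\int_0^\infty\big[(V_n(w)-x_r)^+-(V^0_n(w)-x_r)^+\big]dw.\tag{15}$$

*The early exercise premium.* With $U_t=\tilde E[I_n(w\rho_T)|\mathcal F_t]$, we have

$$\pi_n(w):=V_n(w)-V_n^0(w)=\sup_\tau\tilde E\big[(g(T-\tau)-U_\tau)\mathbb I_{\{\tau<T\}}\big].\tag{16}$$

Put $d_t=\log\big(w\rho_t/(\mu'_n+1/\lambda)\big)$, and let $\Phi$ be the standard normal distribution function. Then

$$(x'_n-x_d)p_t\le U_t-x_d\le(x_u-x_d)p_t,\qquad p_t=\Phi\Big(-\frac{d_t+\theta^2(T-t)/2}{\theta\sqrt{T-t}}\Big).$$

For $\beta>0$ define

$$\Sigma(\beta)=\max\{s\in[0,T]:d_{T-s}+\theta^2s/2\ge\beta\theta\sqrt s\},$$

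with $\Sigma(\beta)=0$ if this set is empty. Then $T-\Sigma(\beta)$ is a stopping time, and

$$\theta^2\beta^2\Sigma(\beta)\le\Big(\max_t d_t^++\theta^2T/2\Big)^2.\tag{17}$$

In particular, $\Sigma(\beta_n)\to0$ whenever $\beta_n\to\infty$. Since $\mu+1/\lambda=ay$, continuity of the paths at $T$ then gives

$$\theta^2\beta_n^2\Sigma(\beta_n)\to Q(w):=\big(\log^+(w\rho_T/(ay))\big)^2.$$

By (17), this convergence also holds in $L^1(\tilde P)$.

For an upper bound, define $\beta_n$ by $\Phi(-\beta_n)=x_d(e^{rT}-1)/(x'_n-x_d)$, so that $\beta_n^2\sim2\log(1/r)$. The reward in (16) can be positive only if $T-\tau\le\Sigma(\beta_n)$. Hence

$$\pi_n(w)\le rx_de^{rT}\,\tilde E[\Sigma(\beta_n)].$$

For a lower bound, fix $\eta>0$, put $\beta'_n=\sqrt{2(1+\eta)\log(1/r)}$, and stop at $\tau=T-\Sigma(\beta'_n)$. On $\{\tau<T\}$ we have $p_\tau\le r^{1+\eta}$. Hence

$$\pi_n(w)\ge rx_d\,\tilde E[\Sigma(\beta'_n)]-(x_u-x_d)r^{1+\eta}.$$

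Letting $n\to\infty$ and then $\eta\downarrow0$, we obtain

$$\frac{\log(1/r)}{r}\,\pi_n(w)\to\frac{x_d}{2\theta^2}\tilde E[Q(w)].$$

By (17), the left side is bounded uniformly for $w\le2y$.

*Integration.* Both $V_n$ and $V^0_n$ are nonincreasing and converge to the strictly decreasing function $V^0$, which equals $x_r$ at $y$. The integrand in (15) lies between $0$ and $\pi_n(w)$. It eventually equals $\pi_n(w)$ if $w<y$, and it eventually vanishes on $[y',\infty)$ for each $y'>y$. Dominated convergence gives

$$\frac{\log(1/r)}r\Delta_n\to\frac{x_d}{2\theta^2}\int_0^y\tilde E[Q(w)]\,dw.$$

Substituting $w=ye^{-v}$ and using $\int_0^de^{-v}(d-v)^2dv=h(d)$ yields the stated constant, which is positive.

*Monotone payoffs.* Suppose $X'=F(S_T)$ is admissible and $F$ is nondecreasing. Letting $S_t\downarrow0$ in the floor constraint gives $F(0+)\ge g(T-t)$ for every $t>0$. So $X'\ge x_de^{rT}$. For the static optimum $X$ and its $\phi$, we have $E[\phi]=1$ and

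$$(\phi+\mu)(X'-X)\le y\rho_T(X'-X)-y(\rho_T-a)^+(X'-x_d).$$

Now use $-CVaR_\lambda(X')\le E[\phi X']$, with equality for $X$, together with $\mu E[X']\ge\mu E[X]$. This gives

$$CVaR_\lambda(X')-R^0(z)\ge yE[(\rho_T-a)^+(X'-x_d)],$$

and $X'-x_d\ge rx_dT$ finishes the proof. ◇

**Proof of Theorem 2.8.** For $x>x_r$,

$$\Psi(x,0)\le\Psi^0(x,0)=x-\frac{x-x_d}{\lambda}P(\rho_T\ge a_x),\qquad\text{where }(x-x_d)\tilde P(\rho_T<a_x)=x_r-x_d.$$

As $x\to\infty$, $a_x\to0$, so the right side tends to $-\infty$. As in Theorem 2.5, $\Psi(x,0)\le x$ and $\sup_x\Psi(x,0)>x_r$. Thus the concave function $\Psi(\cdot,0)$ attains its maximum at some $x^*>x_r$. The arguments of Theorem 2.5 with $\mu=0$ now give the Euler condition, optimality and uniqueness.

For any $z$, let $G=\{\rho_T<\delta\}$ and

$$X'=g(T)+(x_r-g(T))\,\mathbb I_G/\tilde P(G).$$

This payoff is admissible, and $E[X']\ge(x_r-g(T))/\delta$. Given $\epsilon>0$, the mixture $(1-\epsilon)X^*+\epsilon X'$ therefore meets the return constraint for small $\delta$. Its CVaR is at most $(1-\epsilon)CVaR_\lambda(X^*)-\epsilon g(T)$. So $R(z)=CVaR_\lambda(X^*)$, and by uniqueness only $X^*$ can attain this value. ◇

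**Proof of Theorem 2.9.** Let $P(\rho_T>a_T)=\lambda$, and let $\epsilon_T$ be the $P$-density of $\log\rho_T$ at $\log a_T$. Then $a_T\to0$, and $\epsilon_T$ is a constant multiple of $T^{-1/2}$.

The $P$-density of $\log(\rho_T/\rho_t)$ at $\log a_T+u$ is $\epsilon_T(1+o(1))$, locally uniformly in $(t,u)$. For bounded $t$ it is $O(\epsilon_T)$ uniformly in $u$. Consequently, locally uniformly in $t\ge0$ and $k>0$,

$$\tilde P(\rho_T/\rho_t<ka_T)\sim ka_T\epsilon_T,\qquad P(\rho_T\ge ka_T)=\lambda-\epsilon_T(\log k+o(1)).\tag{18}$$

Take $\mu=0$, and rescale by

$$x=\frac{\alpha e^{rT}}{a_T\epsilon_T},\qquad w=\frac{\alpha}{\lambda a_Tv},\qquad\kappa_T=\frac{e^{rT}}{\lambda a_T},\qquad\alpha,v>0.$$

By (18), the static capital constraint gives $a_x/a_T\to x_0/\alpha$. The formula for $\Psi^0$ in the preceding proof then yields

$$\Psi^0(x,0)/\kappa_T\to\alpha\log(x_0/\alpha).\tag{19}$$

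Again by (18), $U_t=\tilde E[I(w\rho_T)|\mathcal F_t]$ satisfies $e^{-rT}U_t\to v/\rho_t$, locally uniformly in $t$ along each path. In (16) the reward may be replaced by its positive part, and after multiplication by $e^{-rT}$ it is at most $x_de^{-rt}$. The discounted rewards thus converge uniformly in $t$, with a constant bound. It follows that

$$e^{-rT}V^0(w)\to v,\qquad e^{-rT}V(w)\to v+\Pi(v),\qquad\Pi(v)=\sup_\tau\tilde E\big[e^{-r\tau}(x_d-ve^{r\tau}/\rho_\tau)^+\big].$$

Here $\Pi$ is the price of a perpetual American put on an asset with volatility $\theta$. By Merton [16], with $v_*=\gamma x_d/(1+\gamma)$,

$$\Pi(v)=x_d-v\ \text{ for }v\le v_*,\qquad\Pi(v)=\frac{v_*}{\gamma}\Big(\frac{v_*}{v}\Big)^\gamma\ \text{ for }v\ge v_*.$$

The function $v+\Pi(v)$ increases strictly from $x_d$ on $[v_*,\infty)$. Let $v_0>v_*$ be the point where it equals $x_0$, and put $q=(v_*/v_0)^{1+\gamma}$. Then $\Pi(v_0)/v_0=q/\gamma$ and $x_0/v_0=1+q/\gamma$. The last equation is equivalent to the one defining $q$ in the theorem.

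Now change variables in (8) to get

$$\frac{\Psi^0(x,0)-\Psi(x,0)}{\kappa_T}\to\alpha J,\qquad J=\int_0^\infty\big[(v+\Pi(v)-x_0)^+-(v-x_0)^+\big]\frac{dv}{v^2}>0.\tag{20}$$

Dominated convergence applies: before the limit, the bracket is at most $x_d$, and for large $T$ it vanishes on $v\le v_0/2$. Direct integration gives

$$J=\int_{v_0}^\infty\frac{\Pi(v)}{v^2}dv+\int_{v_0}^{x_0}\frac{v-x_0}{v^2}dv=\log\Big(1+\frac q\gamma\Big)-\frac q{1+\gamma}.$$

By (19) and (20), the concave functions $\Psi^0/\kappa_T$ and $\Psi/\kappa_T$ of $\alpha$ converge pointwise on $(0,\infty)$ to $\alpha\log(x_0/\alpha)$ and $\alpha(\log(x_0/\alpha)-J)$. Each limit has a unique interior maximizer, so the maxima converge too:

$$-R^0/\kappa_T\to x_0e^{-1},\qquad-R/\kappa_T\to x_0e^{-1-J}.$$

Hence $R/R^0\to e^{-J}$, which is the stated limit. ◇

## 4 Future Work

The proofs use time reversal of $\rho$, which is why the barrier is deterministic. With a stochastic market price of risk one expects a random barrier, and it is open here which such markets keep exactly three lines. A second question arises when $r<0$ and $x_d<0<x_u$. Both pathwise bounds can then bind, which suggests a two-sided inverse first-passage problem with a prescribed exit law on each side.
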